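# Critical Dimension for Local Likelihood Estimation on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel weighted maximum likelihood estimator of a family of distributions indexed by an $\ell$-dimensional manifold. Suzuki (2009) showed that its leading risk depends on the unknown family only through one geometric quantity $\tau$, the component of a weighted Laplacian tangent to the statistical model. We ask whether a bound on $\tau$, with no other bound on derivatives, suffices for estimation. We prove that there are only two possibilities. Either Suzuki's formula gives the worst-case risk with its exact constant and the estimator is rate minimax, or no estimator is uniformly consistent. The first case holds on every $\ell$-dimensional manifold if and only if $\ell$ is below a *critical dimension* of the model, defined by a Liouville property of its mixture connection. Every critical dimension $1,2,\dots,\infty$ occurs. For a location family on the circle it is $1$ if the noise is symmetric, and $\infty$ if the score has nonzero third moment.

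## 1 Introduction

Let $\Theta\subset\mathbf R^m$ be a compact connected smooth submanifold of dimension $\ell$, possibly with boundary, or a cube. We write $\tilde g$ for its induced metric and $\mathrm dv$ for its volume element. Let $\mathcal M=\{p_\mu\mid\mu\in\mathcal U\}$ be a model parametrized by a $d$-dimensional manifold, with Fisher metric $g$. An unknown map $\iota:\Theta\to\mathcal U$ attaches the density $q_\theta=p_{\iota(\theta)}$ to each point. We observe $N$ independent pairs

$$\theta_n\sim\pi\,\mathrm dv,\qquad x_n\sim q_{\theta_n}.$$

The values of $\iota$ lie in a compact set $\mathcal V\subset\mathcal U$ with nonempty interior, and $\mathcal V'$ is a compact neighborhood of $\mathcal V$. If $\mathcal U$ is compact, both may equal $\mathcal U$. With $K_h(t)=h^{-\ell}K(t^2/h^2)$, the local estimator at $\theta$ is a measurable choice of

$$\hat\mu\in\operatorname*{arg\,max}_{\nu\in\mathcal V'}\sum_{n=1}^N K_h(\|\theta_n-\theta\|)\log p(x_n|\nu).$$

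Let $\Delta_2=\pi^{-2}\operatorname{div}(\pi^2\operatorname{grad})$ and $\bar\partial_i=\partial/\partial\mu^i$, and put

$$\tau^k(\theta):=g^{kl}\int(\Delta_2q_\theta)\,\bar\partial_l\log p_\mu\,\mathrm dx,\qquad\mu=\iota(\theta).\tag{1}$$

For a fixed $\iota$, Suzuki (2009) found that the leading term of the Kullback–Leibler risk $\mathrm E\,D(q_\theta\|p_{\hat\mu})$ is $\rho_N(\theta,|\tau(\theta)|)$. Here $|\tau|$ is the Fisher norm, and

$$\rho_N(\theta,L):=\frac{C_2^2L^2h^4}{8C_1^2}+\frac{d\,C_3}{2C_1^2\pi(\theta)Nh^\ell},\tag{2}$$

where $C_1,C_2,C_3$ are the integrals over $\mathbf R^\ell$ of $K(\|y\|^2)$, $y_1^2K(\|y\|^2)$ and $K(\|y\|^2)^2$.

Formula (2) suggests that a statistician who knows only that $|\tau|\le L$ can choose a window width and guarantee the risk $\rho_N(\theta,L)$. Our purpose is to decide when this is true. The condition $|\tau|\le L$ is a nonlinear differential inequality, and it can admit maps that oscillate arbitrarily fast. Our answer has three parts.

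1. If the guarantee fails, then no estimator of any kind is uniformly consistent. There are no intermediate rates (Theorem 2).
2. The guarantee holds for all $\ell$-dimensional $(\Theta,\pi)$ exactly when $\ell<\ell^*$, where $\ell^*$ is the least dimension in which $\tau=0$ has a nonconstant $\mathcal V$-valued solution on all of Euclidean space (Theorem 3).
3. Every value of $\ell^*$ occurs. For each finite $k\ge2$ there is a Gaussian model for which local estimation breaks down exactly in dimensions $\ell\ge k$, on every manifold and for every design (Theorem 4).

Local likelihood goes back to Tibshirani and Hastie (1987); see also Eguchi, Kim, and Park (2003). Worst-case risks under bounds on derivatives or Taylor remainders are classical (Stone, 1980; Fan, 1993). Regression on manifolds was studied by Bickel and Li (2007) and Cheng and Wu (2013). Recently Bae and Polonik (2026) obtained uniform expansions of kernel smoothers in terms of $\Delta_2$, with constants depending on the $C^{2,\alpha}$ norm of a real regression function. Our upper bound covers curved models and assumes no bound on the gradient or Hessian. To our knowledge, neither the dichotomy nor the critical dimension has appeared before.

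Two ingredients are adapted from elsewhere. The idea that learnability under a fixed design forces total boundedness is due to Benedek and Itai (1991). The rescaling in Lemma 2 is that of Zalcman (1975) and Brody (1978). Gaussier and Sukhov (2024, Proposition 6.6) give a version for harmonic discs in Riemannian manifolds, and Lin (1999) proves related estimates under an energy bound. Dimension thresholds are also familiar in the regularity theory of minimizing harmonic maps (Schoen & Uhlenbeck, 1984). Here there is no energy bound, and the equation need not be variational.

Section 2 gives the assumptions and a uniform expansion of the bias. Section 3 contains the dichotomy and the criterion. Section 4 supplies the stochastic estimate used there. Section 5 computes critical dimensions.

## 2 Preliminaries

The following assumptions are in force throughout.

**Assumption 1** *$K:\mathbf R^+\to\mathbf R^+$ is non-increasing, $C_1>0$, and $K(t)\le ce^{-\alpha t}$ for some $c,\alpha>0$. The width $h=h_N$ satisfies $h\to0$ and $Nh^\ell\to\infty$.*

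**Assumption 2**

1. *$\pi$ is smooth and positive on $\Theta$.*
2. *$p(x|\mu)$ is positive and smooth in $\mu$, the model is identifiable, and $g$ is positive definite.*
3. *For every compact $\mathcal K\subset\mathcal U$ and every integer $k\ge1$,*
$$\int\bigl(1+\|\log p(x|\cdot)\|_{C^k(\mathcal K)}\bigr)^k\sup_{\mu\in\mathcal K}p(x|\mu)\,\mathrm dx<\infty.$$

Thus we may differentiate under the integral sign. Fix a smooth embedding $\psi$ of $\mathcal U$ in a Euclidean space. By Taylor's formula and identifiability, the quantities $\|\psi(\mu)-\psi(\nu)\|$, $D(p_\mu\|p_\nu)^{1/2}$ and $d_1(\mu,\nu):=\|p_\mu-p_\nu\|_{L^1}$ are comparable on $\mathcal V'$. Coordinates near $\mathcal V'$ are taken from a fixed finite atlas.

The *mixture connection* of $\mathcal M$ has coefficients

$$\Gamma^k_{ij}=g^{kl}\int\bar\partial_i\bar\partial_jp_\mu\,\bar\partial_l\log p_\mu\,\mathrm dx.$$

It equals the Levi-Civita connection of $g$ when all third moments of the score vanish (Amari & Nagaoka, 2000). By the chain rule, (1) becomes

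$$\tau^k=\Delta_2\iota^k+\Gamma^k_{ij}(\iota)\langle\nabla\iota^i,\nabla\iota^j\rangle.$$

So $\tau$ is the weighted tension field of $\iota$ for this connection. For every smooth function $S$ on $\mathcal U$,

$$\Delta_2(S\circ\iota)=\tau^k\bar\partial_kS+(\bar\partial_i\bar\partial_jS-\Gamma^k_{ij}\bar\partial_kS)\langle\nabla\iota^i,\nabla\iota^j\rangle.\tag{3}$$

Fix $L>0$ and a nonempty open set $\Omega\subset\operatorname{int}\Theta$, which may be the whole interior. Our parameter class is

$$\mathcal F:=\{\iota:\Theta\to\mathcal V\text{ Borel}\mid\iota\text{ is }C^2\text{ on }\Omega,\ |\tau|\le L\text{ on }\Omega\}.$$

We call $\mathcal G\subset\mathcal F$ *tame* if $\sup_{\iota\in\mathcal G}\sup_W|\mathrm d\iota|<\infty$ for every compact $W\subset\Omega$. Equation (3) gives $\|\Delta_2(\psi\circ\iota)\|\le c(L+|\mathrm d\iota|^2)$. By interior $W^{2,p}$ estimates (Gilbarg & Trudinger, 2001, Theorem 9.11), a tame family is therefore bounded in $C^{1,1/2}$ on compact subsets of $\Omega$.

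The Hessians of a tame family need not be bounded. The next theorem nevertheless controls the mean of the aggregated score.

**Theorem 1** *Let $\mathcal G$ be tame and $W\subset\Omega$ compact. For $\iota\in\mathcal G$, $\theta\in W$ and $\mu=\iota(\theta)$, put*
$$s^k(\theta'):=g^{kl}(\mu)\int q_{\theta'}\,\bar\partial_l\log p_\mu\,\mathrm dx.$$
*Then, uniformly in $\iota$ and $\theta$,*
$$\int_\Theta K_h(\|\theta'-\theta\|)s(\theta')\pi(\theta')\,\mathrm dv=\frac{C_2\pi(\theta)h^2}{2}\,\bar\tau+o(h^2),$$
*where $\bar\tau$ is the mean of the coordinate vector $\tau$ under a probability measure on the geodesic ball $B(\theta,h^{9/10})$. In particular, $|\bar\tau|\le L+o(1)$ in the metric $g(\mu)$.*

**Proof** Let $r=h^{9/10}$, and let $t$ denote geodesic distance from $\theta$. For small $h$, points outside $B(\theta,r)$ have Euclidean distance at least $r/2$ from $\theta$. Their contribution is $O(h^{-\ell}\exp(-\alpha h^{-1/5}/4))$.

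Inside the ball, $(1-cr^2)t^2\le\|\theta'-\theta\|^2\le t^2$. Since $K$ is monotone, replacing $\|\theta'-\theta\|$ by $t$ changes the kernel in $L^1$ by at most a constant times

$$\int_{\mathbf R^\ell}\Bigl[K_h\bigl(\sqrt{1-cr^2}\,\|y\|\bigr)-K_h(\|y\|)\Bigr]\mathrm dy=O(r^2).$$

As $s=O(r)$ on the ball, the resulting error is $O(r^3)=o(h^2)$.

We have $s^k=S^k\circ\iota$ for smooth functions satisfying $S^k=0$, $\bar\partial_iS^k=\delta_i^k$ and $\bar\partial_i\bar\partial_jS^k=\Gamma^k_{ij}$ at $\mu$. Hence (3) and tameness give

$$\Delta_2s=\tau+O(t).$$

Write $\mathrm dv=Jt^{\ell-1}\mathrm dt\,\mathrm de$ in geodesic polar coordinates. Let $[\,\cdot\,]_t$ be the mean over unit directions $e$ at radius $t$, and put $\pi_0=\pi(\theta)$. The divergence theorem yields

$$[\pi^2J\,\partial_ts]_t=\frac{\pi_0^2t}{\ell}\,\tau_t+O(t^2),\tag{4}$$

where $\tau_t$ is the mean of $\tau$ over $B(\theta,t)$ with weight $\pi^2\mathrm dv$.

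With gradients evaluated at $\theta$, the $C^{1,1/2}$ bound gives

$$s=t\,e\cdot\nabla s+O(t^{3/2}),\qquad\partial_ts=e\cdot\nabla s+O(t^{1/2}).$$

Also $\pi=\pi_0+t\,e\cdot\nabla\pi+O(t^2)$, $J=1+O(t^2)$ and $\partial_t(\pi J)=e\cdot\nabla\pi+O(t)$. Therefore $m(t):=[\pi Js]_t$ satisfies

$$\pi_0m'(t)-[\pi^2J\,\partial_ts]_t=\bigl[(\pi_0-\pi)\pi J\,\partial_ts+\pi_0s\,\partial_t(\pi J)\bigr]_t=O(t^{3/2}),$$

because the two terms of order $t$ cancel. Combining this with (4) and $m(0)=0$, we obtain

$$m(t)=\frac{\pi_0t^2}{2\ell}\left(\frac2{t^2}\int_0^tt'\tau_{t'}\,\mathrm dt'+O(t^{1/2})\right).$$

Up to $o(h^2)$, the required integral is $\int_{\|y\|<r}K_h(\|y\|)m(\|y\|)\,\mathrm dy$. All the weights are nonnegative, and $\int_{\|y\|<r}K_h(\|y\|)\|y\|^2\mathrm dy=\ell C_2h^2(1+o(1))$. This proves the assertion. □

For any family $\mathcal G$ of Borel maps $\Theta\to\mathcal V$, define the minimax risk

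$$R_N(\theta;\mathcal G):=\inf_{\hat q}\sup_{\iota\in\mathcal G}\mathrm E\,D(q_\theta\|\hat q),\qquad R_N(\theta):=R_N(\theta;\mathcal F).$$

The infimum is over all density estimators. They may use $\pi$ and the whole sample, and need not take values in $\mathcal M$. The risk is finite and non-increasing in $N$.

A smooth map $u:\mathbf R^\ell\to\mathcal U$ is *$\Gamma$-harmonic* if $\Delta u^k+\Gamma^k_{ij}(u)\nabla u^i\cdot\nabla u^j=0$. The *critical dimension* of $(\mathcal M,\mathcal V)$ is

$$\ell^*:=\min\{\ell\ge1\mid\text{there is a nonconstant }\Gamma\text{-harmonic map }\mathbf R^\ell\to\mathcal V\},$$

with $\min\emptyset=\infty$. Adding dummy variables gives such maps in all dimensions $\ell\ge\ell^*$.

## 3 Minimax risk and critical dimension

We need two lemmas, whose proofs are in Appendix A. The first derives compactness from the existence of a consistent estimator. By the $L^1(W)$ distance of two maps we mean $\int_Wd_1(\iota,\iota')\pi\,\mathrm dv$.

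**Lemma 1** *Let $\mathcal G$ be a family of Borel maps $\Theta\to\mathcal V$, and let $W\subset\Theta$ be compact.*

1. *If the sample laws under $\iota,\iota'\in\mathcal G$ have total variation distance at most $1/2$, then $R_N(\theta;\mathcal G)\ge d_1(\iota(\theta),\iota'(\theta))^2/32$.*
2. *If $\sup_WR_N(\cdot;\mathcal G)\to0$, then $\mathcal G$ is totally bounded in $L^1(W)$.*
3. *If $\sup_WR_N(\cdot;\mathcal G)\to0$ and $\mathcal G$ is totally bounded in $L^1(\Theta)$, then $\mathcal G$ is totally bounded for the uniform distance on $W$.*

The second lemma describes how tameness can fail.

**Lemma 2**

1. *If $\mathcal F$ is not tame, there are $\iota_j\in\mathcal F$, points $\theta_j$ in a compact subset of $\Omega$, and $r_j\to0$ such that $y\mapsto\iota_j(\exp_{\theta_j}(r_jy))$ converges locally uniformly to a nonconstant $\Gamma$-harmonic map $\mathbf R^\ell\to\mathcal V$.*
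2. *Let connections $\Gamma_j$ on $\mathcal U$ converge smoothly to $\Gamma_\infty$, and let $\mathcal V_j$ be decreasing compact sets. Suppose that for each $j$ there is a nonconstant $\Gamma_j$-harmonic map $\mathbf R^\ell\to\mathcal V_j$. Then there is a nonconstant $\Gamma_\infty$-harmonic map $\mathbf R^\ell\to\bigcap_j\mathcal V_j$ with bounded gradient.*

We also use the following expansion, proved in Section 4. Uniformly over a tame family and over compact subsets of $\Omega$,

$$\mathrm E\,D(q_\theta\|p_{\hat\mu})=\rho_N(\theta,|\bar\tau|)+o\Bigl(h^4+\frac1{Nh^\ell}\Bigr).\tag{5}$$

**Theorem 2** *Exactly one of the following holds.*

*(Regular case) $\mathcal F$ is tame. For every compact $W\subset\Omega$, uniformly in $\theta\in W$,*
$$\sup_{\iota\in\mathcal F}\mathrm E\,D(q_\theta\|p_{\hat\mu})=(1+o(1))\,\rho_N(\theta,L),\qquad R_N(\theta)\asymp N^{-4/(4+\ell)}.\tag{6}$$

*(Singular case) $\mathcal F$ is not tame. There are a compact $W\subset\Omega$ and $c>0$ such that*
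$$\sup_{\theta\in W}R_N(\theta)\ge c\quad\text{for every }N.$$

**Proof** Suppose first that $\mathcal F$ is tame. Theorem 1 and (5) bound the worst-case risk by $(1+o(1))\rho_N(\theta,L)$. Taking $h=N^{-1/(4+\ell)}$ gives the upper bound on $R_N$.

For the lower bounds let $\varphi(y)=-(1-\|y\|^2)_+^4/(8\ell)$. On the unit ball,

$$\Delta\varphi=(1-\|y\|^2)^3-\frac6\ell\|y\|^2(1-\|y\|^2)^2,$$

so $|\Delta\varphi|\le1=\Delta\varphi(0)$. Choose $\mu_0\in\operatorname{int}\mathcal V$ and coordinates with $g(\mu_0)=I$. For $0<L'<L$, define in normal coordinates $y$ at $\theta$

$$\iota_r=\mu_0+L'r^2\varphi(y/r)e_1,$$

and extend by $\mu_0$. Its tension is $L'(\Delta\varphi)(y/r)e_1+O(r)$, so $\iota_r\in\mathcal F$ for small $r$, uniformly in $\theta\in W$.

For fixed $r$ we have $|\bar\tau|=L'+O(r)+o(1)$. Apply (5), and then let $r\to0$ and $L'\to L$. This proves the first relation in (6).

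The sample laws under $\iota_r$ and the constant map $\mu_0$ have divergence $O(Nr^{4+\ell})$. Take $r=\epsilon N^{-1/(4+\ell)}$ with $\epsilon$ small. Pinsker's inequality and Lemma 1(1) give $R_N(\theta)\ge cr^4$, which proves the second relation.

Conversely, suppose that $\sup_WR_N\to0$ for every compact $W\subset\Omega$. Let $\mathcal G$ consist of the members of $\mathcal F$ equal to $\mu_0$ outside $\Omega$. By Lemma 1(2), $\mathcal G$ is totally bounded in every $L^1(W)$. Since $d_1\le2$ and $\Omega\setminus W$ can have arbitrarily small measure, it is totally bounded in $L^1(\Theta)$.

By Lemma 1(3), $\mathcal G$ is equicontinuous on compact subsets of $\Omega$. So is $\mathcal F$, which has the same restrictions to $\Omega$. Every rescaled limit as in Lemma 2(1) is then constant, and hence $\mathcal F$ is tame.

Thus, if $\mathcal F$ is not tame, the sequence $\sup_WR_N$ fails to tend to zero for some $W$. Being non-increasing, it is bounded away from zero. □

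In the regular case, the worst-case risk at $\theta$ is asymptotically minimized by

$$h_N^*=\left(\frac{d\,\ell\,C_3}{C_2^2L^2\pi(\theta)N}\right)^{1/(4+\ell)}.$$

This is Suzuki's width with the unknown $|\tau(\theta)|$ replaced by $L$.

**Remark 1** *Among $\mathcal V$-valued maps that are $C^2$ on $\Omega$, the class $\mathcal F$ is the largest on which (6) can hold. Indeed, if $|\tau(\theta)|>L$, then (5), applied to this single map near $\theta$, shows that its risk at $h_N^*$ exceeds $\rho_N(\theta,L)$ by a constant factor. For $\ell\ge2$, the class is not contained in any $C^2$ ball. It contains small localized multiples of $y_1y_2\log(\|y\|^2+\epsilon)$, whose Hessians at $0$ diverge as $\epsilon\to0$.*

The model itself decides whether the singular case can occur.

**Theorem 3**

1. *If $\ell<\ell^*$, the regular case holds for every $\ell$-dimensional $\Theta$ and all $\pi$, $\Omega$ and $L$.*
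2. *If $\ell\ge\ell^*$, $\Theta=[0,1]^\ell$ and $\pi=1$, then $\inf_NR_N(\theta)>0$ at every $\theta\in\Omega$. This remains true for the subclass of smooth maps with $\tau\equiv0$ on $\Theta$.*

**Proof** Part 1 follows from Lemma 2(1) and Theorem 2.

For part 2, let $\mathcal H$ be the family of all $\Gamma$-harmonic maps $\mathbf R^\ell\to\mathcal V$. It is invariant under translations and dilations of the domain. Suppose that $R_N(\theta_0;\mathcal H)\to0$ at one point $\theta_0$.

Consider uniform sampling on $\Theta'=[-1,2]^\ell$. For $\theta\in\Theta$, keep the observations in $\Theta+\theta-\theta_0$ and translate them back to $\Theta$. If the true map is $u$, this gives a sample from $u(\cdot+\theta-\theta_0)\in\mathcal H$, whose value at $\theta_0$ is $u(\theta)$. The size of this sample is binomial with parameters $(N,3^{-\ell})$. Hence the minimax risk for sampling on $\Theta'$ tends to zero uniformly in $\theta\in\Theta$.

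By Lemma 1(2), $\mathcal H$ is totally bounded in $L^1(\Theta)$. By invariance, it is totally bounded in $L^1(\Theta')$. Lemma 1(3) now makes it equicontinuous on $\Theta$. But if $u\in\mathcal H$ is nonconstant, the maps $u(\lambda(\cdot-\theta_0))$, $\lambda>0$, are not equicontinuous at $\theta_0$. This contradiction and monotonicity in $N$ prove the claim. □

**Remark 2** *We have $\ell^*=1$ exactly when $\mathcal V$ contains a nonconstant complete geodesic $\gamma$ of the mixture connection. Then every $\Theta$ with nonempty smooth boundary is singular for $\Omega=\operatorname{int}\Theta$, whatever the design. Indeed, the Dirichlet problem provides a nonconstant $w$ with $\Delta_2w=0$. After a shift, $w$ vanishes at a point where $\mathrm dw\ne0$. The maps $\gamma(\lambda w)$ have $\tau=0$ and are not tame.*

## 4 Uniform behavior of maximum weighted log-likelihood estimator

This section establishes the expansion used in Theorem 2.

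**Proposition 1** *If $\mathcal G$ is tame and $W\subset\Omega$ is compact, then (5) holds uniformly in $\iota\in\mathcal G$ and $\theta\in W$.*

**Proof** Put $N_h=Nh^\ell$, $\epsilon^2=h^4+N_h^{-1}$ and $w_n=K_h(\|\theta_n-\theta\|)$. Passing to normal coordinates as in Theorem 1 gives

$$\kappa:=\mathrm Ew_1=C_1\pi(\theta)+o(1),\qquad h^\ell\,\mathrm Ew_1^2=C_3\pi(\theta)+o(1),\qquad\mathrm E\bigl[w_1\|\theta_1-\theta\|\bigr]=O(h).$$

Since $w_1\le ch^{-\ell}$, we also have $\mathrm Ew_1^k=O(h^{-\ell(k-1)})$. Suppose the $k$-th absolute moment of $f$ is bounded over $\{p_\nu\mid\nu\in\mathcal V\}$, where $k\ge2$. Rosenthal's inequality then yields

$$\mathrm E\Bigl|\frac1N\sum_n\bigl(w_nf(x_n)-\mathrm E[w_nf(x_n)]\bigr)\Bigr|^k\le c\bigl(N_h^{-k/2}+N_h^{1-k}\bigr)=O(N_h^{-k/2}).\tag{7}$$

Define

$$M_N(\nu)=\frac1{N\kappa}\sum_nw_n\log p(x_n|\nu),\qquad M(\nu)=\int p_\mu\log p_\nu\,\mathrm dx,\qquad Z=\|M_N-M\|_{C^2(\mathcal V')}.$$

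Tameness and compactness give $d_1(\iota(\theta'),\mu)\le c\|\theta'-\theta\|$ for all $\theta'\in\Theta$. Hence $\|\mathrm EM_N-M\|_{C^2(\mathcal V')}=O(h)$.

Apply (7) to the derivatives of $\log p_\nu$ of order at most three, and integrate in $\nu$ over finitely many coordinate balls covering $\mathcal V'$. For $k>\max(d,4)$, the Sobolev embedding $W^{3,k}\subset C^2$ gives

$$\mathrm EZ^k=O(h^k+N_h^{-k/2})=o(\epsilon^2).\tag{8}$$

Let $\zeta=g(\mu)^{-1}\bar\partial M_N(\mu)$. Theorem 1 and the kernel moments above give

$$\mathrm E\zeta=\frac{C_2h^2}{2C_1}\bar\tau+o(h^2),\qquad\mathrm E|\zeta-\mathrm E\zeta|^2=\frac{d\,C_3+o(1)}{C_1^2\pi(\theta)N_h}.$$

For the second identity we used that the squared Fisher norm of the score at $\mu$ has mean $d+O(\|\theta'-\theta\|)$ under $q_{\theta'}$. Thus $\frac12\mathrm E|\zeta|^2=\rho_N(\theta,|\bar\tau|)+o(\epsilon^2)$. Moreover, (7) gives $\mathrm E|\zeta|^4=O(\epsilon^4)$.

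Since $\hat\mu$ maximizes $M_N$, we have $D(p_\mu\|p_{\hat\mu})=M(\mu)-M(\hat\mu)\le2Z$. Fix a small constant $z_0$. On $\{Z\le z_0\}$, the point $\hat\mu$ lies in a coordinate ball about $\mu$ inside $\mathcal V'$, at distance $O(\sqrt Z)$ from $\mu$. Therefore $\bar\partial M_N(\hat\mu)=0$, and $\bar\partial^2M_N=-g(\mu)+O(\sqrt Z)$ on the segment joining the two points. It follows that

$$\hat\mu-\mu=(I+O(\sqrt Z))\zeta,\qquad D(p_\mu\|p_{\hat\mu})=\tfrac12|\zeta|^2(1+O(\sqrt Z)).$$

On the complementary event the loss is bounded. Consequently

$$\mathrm E\bigl|D(p_\mu\|p_{\hat\mu})-\tfrac12|\zeta|^2\bigr|\le c\,(\mathrm E|\zeta|^4)^{1/2}(\mathrm EZ)^{1/2}+c\,\mathrm P(Z>z_0),$$

which is $o(\epsilon^2)$ by (8). □

## 5 Values of the critical dimension

The examples at the end of this section have $\ell^*=1$ or $\ell^*=\infty$. We first show that all intermediate values occur. Write $\mathbf T=\mathbf R/2\boldsymbol\pi\mathbf Z$, where bold $\boldsymbol\pi$ is the circle constant.

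**Theorem 4** *Let $k\ge2$.*

1. *There is a translation invariant model with $\mathcal U=\mathcal V=\mathbf T^d$, $d=k(k+3)/2$, that has flat Fisher metric and $\ell^*=k$.*
2. *There is a model $\mathcal N(F(\mu),I)$ with a compact parameter set $\mathcal V$ such that, for all $\Theta$, $\pi$ and $L$, the following holds. If $\ell<k$, every $\Omega$ is regular. If $\ell\ge k$, every sufficiently small geodesic ball $\Omega$ about any given interior point is singular.*

### 5.1 Models on a torus

**Proof of Theorem 4(1)** We first construct a connection and then realize it by a model.

Let $n=k(k+1)/2$. Choose matrices $B^1,\dots,B^n$ that span the traceless symmetric $k\times k$ matrices and sum to zero. For $u=(\xi,\eta):\mathbf R^\ell\to\mathbf R^k\times\mathbf R^n$, put $A_{ij}=\nabla\xi^i\cdot\nabla\xi^j$ and consider

$$\Delta\xi^i=2\epsilon\sum_{b,j}B^b_{ij}\,\nabla\xi^j\cdot\nabla\eta^b,\qquad\Delta\eta^b+|\nabla\eta^b|^2=\operatorname{tr}(B^bA).\tag{9}$$

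This is the harmonic map system of a connection $\Gamma_\epsilon$ with constant coefficients. Maps from $\mathbf R^\ell$ to a torus lift, so we may take either $\mathbf R^d$ or $\mathbf T^d$ as target. For $\ell=k$, the map $\xi(y)=y$, $\eta=0$ solves (9).

Now let $\ell=k-1$ and $\epsilon=0$, and take a solution with bounded gradient. Then $\xi$ is affine, so $A$ is constant. Each $w_b=e^{\eta^b}$ is a positive solution on $\mathbf R^\ell$ of

$$\Delta w_b=\operatorname{tr}(B^bA)\,w_b.$$

Testing against the first Dirichlet eigenfunctions of arbitrarily large balls shows that $\operatorname{tr}(B^bA)\ge0$. These numbers sum to zero, so they all vanish, and $A$ is a multiple of $I$. As $\operatorname{rank}A<k$, we get $A=0$. Each $w_b$ is now positive and harmonic, hence constant. Thus $u$ is constant.

By Lemma 2(2), for all small $\epsilon>0$ the system (9) has only constant solutions on $\mathbf R^{k-1}$. Fix such an $\epsilon$.

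Lowering the upper index of $\Gamma_\epsilon$ with the metric $\epsilon^{-1}|\mathrm d\xi|^2+|\mathrm d\eta|^2$ gives the symmetric tensor of the cubic form

$$\sum_b\bigl((\eta^b)^3-3\eta^b\,\xi^\top B^b\xi\bigr).$$

In orthonormal linear coordinates, the coefficients of $\Gamma_\epsilon$ therefore form a totally symmetric array $\Phi$. Rescaling $u$ multiplies $\Phi$ by any nonzero constant. It suffices to find a model on $\mathbf T^d$ whose connection is a nonzero multiple of $\Phi$.

For a smooth positive density $f$ on $\mathbf T$, put $I_f=\int f'^2/f$ and $\sigma_f=\int f'^3/f^2$. For the densities

$$f_\beta(z)=c_\beta(3+\sin z+\beta\sin2z)^3,\qquad0\le\beta\le1,\tag{10}$$

we have $\sigma_{f_\beta}=27c_\beta\int(\cos z+2\beta\cos2z)^3\mathrm dz=81\boldsymbol\pi c_\beta\beta$. Take $f=f_1$.

The tensors $a^{\otimes3}$, $a\in\{-1,0,1\}^d$, span the symmetric three-tensors. Indeed, a cubic form vanishing on this grid has no pure cubes. It thus has degree at most two in each variable, and so is zero. Write $\Phi=\sum_ac_aa^{\otimes3}$ with $c_{-a}=-c_a$. For small $\delta>0$, the numbers $\omega_a=3^{-d}+\delta c_a$ are positive and sum to one. Define

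$$p(a,z|\mu)=\omega_af(z-a\cdot\mu),\qquad\mu\in\mathbf T^d.$$

This model satisfies Assumption 2. Direct calculation, with one integration by parts, gives

$$g=I_f\sum_a\omega_aaa^\top=\tfrac23I_f\,I,\qquad g_{lm}\Gamma^m_{ij}=-\frac{\sigma_f}2\sum_a\omega_aa_ia_ja_l=-\frac{\delta\sigma_f}2\,\Phi_{ijl}.$$

Hence $\ell^*=k$. □

Taking $\delta=0$ leaves $g$ unchanged and gives $\ell^*=1$. The Fisher metric therefore does not determine the critical dimension.

### 5.2 Gaussian models

**Proof of Theorem 4(2)** Let $\mathcal U$ consist of pairs $(\xi,\eta)$, where $\xi\in\mathbf T^k$ and $\eta$ is a traceless symmetric $k\times k$ matrix with Frobenius norm $|\eta|<1$. Give it the metric

$$G_{ij}(\eta)\,\mathrm d\xi^i\mathrm d\xi^j+|\mathrm d\eta|^2,\qquad G(\eta)=(1+|\eta|^2)I+\eta.$$

By Nash (1956), there is a smooth isometric embedding $F$ of $\mathcal U$ in a Euclidean space. The model $\mathcal N(F(\mu),I)$ has this Fisher metric, and its mixture connection is the Levi-Civita connection.

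For $\iota=(\xi,\eta)$, put $A_{ij}=\langle\nabla\xi^i,\nabla\xi^j\rangle$, and let $A^\circ$ be the traceless part of $A$. The components of the tension are given by

$$G\tau^\xi=\pi^{-2}\operatorname{div}(\pi^2G(\eta)\nabla\xi),\qquad\tau^\eta=\Delta_2\eta-\tfrac12A^\circ-(\operatorname{tr}A)\eta.\tag{11}$$

A harmonic map from $\mathbf R^{k-1}$ with $\eta\equiv0$ has $A^\circ=0$ and $\operatorname{rank}A<k$, so it is constant. By Lemma 2(2), there is $\delta>0$ such that $\mathcal V=\{|\eta|\le\delta\}$ has $\ell^*\ge k$. Theorem 3(1) settles the case $\ell<k$.

Let $\ell\ge k$ and $\Omega=B(\theta_0,r)$. Identify $\Omega$ with the unit ball by rescaled normal coordinates, and use the metric $r^{-2}\tilde g$. This multiplies $\tau$ by $r^2$, which is harmless because we shall fix $r$ and make $\tau$ tend to zero. The rescaled metric and density depend smoothly on $r$, and are Euclidean and constant at $r=0$.

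For a function $z$ with values in the traceless symmetric matrices, put

$$\eta[\xi,z]=\frac{z-A^\circ}{2\operatorname{tr}A}.$$

Consider the following Dirichlet problem for an $\mathbf R^k$-valued map:

$$\operatorname{div}\bigl(\pi^2G(\eta[\xi,z])\nabla\xi\bigr)=0,\qquad\xi=\xi_*:=(y_1,\dots,y_k)\ \text{ on the boundary}.\tag{12}$$

At $r=0$ and $z=0$, the map $\xi_*$ is a solution, with $A=I$ and $\eta=0$. A variation $\phi$ of $\xi_*$ produces $\dot A_{ij}=\partial_i\phi^j+\partial_j\phi^i$ and $\dot\eta=-\dot A^\circ/(2k)$. Up to a constant factor, the linearized system thus has the quadratic form

$$|\nabla\phi|^2+\dot\eta_{ij}\partial_j\phi^i=|\nabla\phi|^2-\frac{|\dot A^\circ|^2}{4k}\ge\Bigl(1-\frac1k\Bigr)|\nabla\phi|^2.$$

It is coercive and strongly elliptic. By the Lax–Milgram theorem and Schauder theory for systems (Agmon, Douglis, & Nirenberg, 1964), it is an isomorphism from $C^{j+2,1/2}$ with zero boundary values onto $C^{j,1/2}$, for each $j\ge0$.

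For small $r$, the implicit function theorem gives a solution $\xi_0$ of (12) with $z=0$, close to $\xi_*$ in $C^{5,1/2}$. Fix any such $r$ small enough that

- $\operatorname{tr}A\ge1$,
- $\eta_0:=\eta[\xi_0,0]$ satisfies $|\eta_0|\le\delta/2$, and
- the linearization at $\xi_0$ is invertible from $C^{3,1/2}$ to $C^{1,1/2}$.

Since $\eta_0\in C^{4,1/2}$, the functions $z_\lambda=2\lambda^{-2}\Delta_2\eta_0$ tend to zero in $C^{2,1/2}$ as $\lambda\to\infty$. A second application of the implicit function theorem gives solutions $\xi_\lambda$ of (12) with $z=z_\lambda$ and $\xi_\lambda\to\xi_0$ in $C^{3,1/2}$. Hence $\eta_\lambda:=\eta[\xi_\lambda,z_\lambda]\to\eta_0$ in $C^{2,1/2}$.

Put $\iota_\lambda=(\lambda\xi_\lambda\bmod2\boldsymbol\pi,\ \eta_\lambda)$. By (11),

$$\tau^\xi=0,\qquad\tau^\eta=\Delta_2\eta_\lambda-\tfrac12\lambda^2z_\lambda=\Delta_2(\eta_\lambda-\eta_0)\to0$$

uniformly. For large $\lambda$, any $\mathcal V$-valued Borel extension of $\iota_\lambda$ to $\Theta$ belongs to $\mathcal F$. Since $|\mathrm d\iota_\lambda|\ge c\lambda$ on $\Omega$, the class is not tame. Theorem 2 completes the proof. □

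We end with three familiar families.

**Example 1** *Exponential and mixture families.* In mean coordinates and mixture weights, respectively, $\Gamma=0$. Bounded harmonic functions on $\mathbf R^\ell$ are constant, so $\ell^*=\infty$ for every compact $\mathcal V$.

**Example 2** *The von Mises–Fisher family with fixed concentration.* Here $\mathcal U=S^d$, and by symmetry $\Gamma$ is the round connection. Let $\mathcal V$ be a closed spherical cap. If it contains a hemisphere, it contains a great circle, and $\ell^*=1$.

Otherwise $\ell^*=\infty$, by the Liouville theorem of Hildebrandt, Jost, and Widman (1980). To see this directly, choose the axis so that $u_0\ge c>0$. The equation $\Delta u=-|\nabla u|^2u$ gives $\operatorname{div}(u_0^2\nabla(u_i/u_0))=0$. Bounded entire solutions of uniformly elliptic scalar equations in divergence form are constant (Moser, 1961).

**Example 3** *Models with $\mathcal U=\mathcal V=\mathbf T$.* Put $H(\mu)=\int_0^\mu\exp(\int_0^s\Gamma)\,\mathrm ds$. A lifted map $u$ is $\Gamma$-harmonic exactly when $H(u)$ is harmonic. If $\oint\Gamma=0$, then $H(\mathbf R)=\mathbf R$ and $H^{-1}$ is a complete geodesic, so $\ell^*=1$. Otherwise $H(\mathbf R)$ is a half-line. Entire harmonic functions bounded on one side are constant, so $\ell^*=\infty$.

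For a location family $f(x-\mu)$ we have $\Gamma=-\sigma_f/(2I_f)$, and $-\sigma_f$ is the third moment of the score. With the noise (10), formula (6) therefore holds on every manifold whenever $\beta>0$. At $\beta=0$, no estimator is uniformly consistent even on an interval.

When $\sigma_f=0$ and $\Omega=\Theta$ has no boundary, the regular case holds exactly when the first Betti number of $\Theta$ vanishes. If it vanishes, every $\iota\in\mathcal F$ lifts to a real function with bounded $\Delta_2$, and the global elliptic estimate bounds its gradient. Otherwise, take a homotopically nontrivial map $w:\Theta\to\mathbf T$ and add a real function to achieve $\Delta_2w=0$. The maps $nw$, $n\in\mathbf N$, are not tame.

## 6 Conclusion and discussion

We determined when a bound on the geometric bias term controls the risk of local estimation. If it permits locally uniform consistency by any method, then the maximum weighted log-likelihood estimator attains the minimax rate, and its worst-case risk is given by Suzuki's formula. Whether this holds on all manifolds of a given dimension is decided by the entire harmonic maps of the mixture connection.

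The obstruction is global in the parameter space. By Lemma 2(2), for each fixed $\ell$ every parameter value has a neighborhood $\mathcal V$ with $\ell^*>\ell$. This explains why an expansion around a single distribution does not reveal it.

Two questions remain open. For $\ell\ge\ell^*$, particular manifolds can still be regular, as Example 3 shows, and beyond the tameness criterion we have not classified them. Also, our models with $\ell^*=k$ have dimension of order $k^2$. We do not know whether a finite critical dimension is bounded in terms of $d$.

## A Proof of Lemmas

**Proof of Lemma 1**

(1) Let an estimator $\hat q$ have worst-case risk $R$ at $\theta$. By the inequalities of Pinsker and Jensen, $\mathrm E\|\hat q-q_\theta\|_{L^1}\le\sqrt{2R}$ under every member of $\mathcal G$. Integrate

$$d_1(\iota(\theta),\iota'(\theta))\le\|\hat q-p_{\iota(\theta)}\|_{L^1}+\|\hat q-p_{\iota'(\theta)}\|_{L^1}$$

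against the minimum of the two sample densities, which has mass at least $1/2$. We obtain $d_1/2\le2\sqrt{2R}$, as required.

(2) Given $\epsilon>0$, fix $N$ with $\sup_WR_N(\cdot;\mathcal G)\le\epsilon^2/32$. Let $\iota_1,\dots,\iota_M\in\mathcal G$ be $\epsilon$-separated in $L^1(W)$. Draw $J$ uniformly from $\{1,\dots,M\}$ and a sample from $\iota_J$. Then draw $J'$ from the posterior distribution of $J$, independently of $J$ given the sample.

The indices $J$ and $J'$ have the same joint law with the sample. For each $\theta\in W$, the triangle inequality through an arbitrary estimator therefore gives

$$\mathrm E\,d_1(\iota_J(\theta),\iota_{J'}(\theta))\le2\sqrt{2R_N(\theta;\mathcal G)}\le\epsilon/2.$$

Integrating over $W$ yields $\mathrm P(J\ne J')\le1/2$. The mutual information between $J$ and the sample is at most $N\bar D$, where $\bar D=\max_{\mu,\nu\in\mathcal V}D(p_\mu\|p_\nu)$. Fano's inequality gives $\log M\le2(N\bar D+\log2)$. Thus all packing numbers are finite.

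(3) Take $\epsilon$ and $N$ as in (2). If two members of $\mathcal G$ have $L^1(\Theta)$ distance at most $1/N$, their sample laws have total variation distance at most $1/2$. By (1), their uniform distance on $W$ is at most $\epsilon$. A finite $1/N$-net of $\mathcal G$ in $L^1(\Theta)$, chosen from $\mathcal G$, is therefore a uniform $\epsilon$-net on $W$. □

**Proof of Lemma 2**

(1) There are a compact $W\subset\Omega$, maps $\iota_j\in\mathcal F$ and points $\theta_j'\in W$ with $|\mathrm d\iota_j(\theta_j')|\to\infty$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $W$ lies in $\Omega$. On the closed ball of radius $\delta$ about $\theta_j'$, put $\chi_j=\delta-\operatorname{dist}(\cdot,\theta_j')$. Let $\theta_j$ maximize $\chi_j|\mathrm d\iota_j|$, and set $r_j=1/|\mathrm d\iota_j(\theta_j)|$. Then

$$\chi_j(\theta_j)/r_j\ge\delta\,|\mathrm d\iota_j(\theta_j')|\to\infty,$$

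and in particular $r_j\to0$. On $B(\theta_j,\chi_j(\theta_j)/2)$, maximality gives $|\mathrm d\iota_j|\le2/r_j$.

The maps $u_j(y)=\iota_j(\exp_{\theta_j}(r_jy))$ thus satisfy $|\mathrm du_j(0)|=1$, and $|\mathrm du_j|\le2+o(1)$ on every fixed ball. The rescaled metrics and weighted Laplacians converge smoothly to the Euclidean ones, and the rescaled tensions have norm at most $r_j^2L$.

By (3) and interior $W^{2,p}$ estimates, $\psi\circ u_j$ is bounded in $C^{1,1/2}$ on every fixed ball. A subsequence converges in $C^1_{\mathrm{loc}}$ to $\psi\circ u$, where $u:\mathbf R^\ell\to\mathcal V$ is locally $C^{1,1/2}$, $|\mathrm du(0)|=1$ and $|\mathrm du|\le2$. Passing to the limit in (3) gives, in the sense of distributions,

$$\Delta(\psi\circ u)=(\bar\partial_i\bar\partial_j\psi-\Gamma^k_{ij}\bar\partial_k\psi)(u)\,\nabla u^i\cdot\nabla u^j.$$

The right side is locally Hölder continuous, so Schauder regularity and iteration make $u$ smooth. Comparing with (3) and using the injectivity of $\mathrm d\psi$, we see that $u$ is $\Gamma$-harmonic.

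(2) Translate and dilate the given maps so that their gradients at $0$ tend to infinity. Apply the preceding argument on the Euclidean unit ball, with zero tension and with $\Gamma_j$ in (3). The estimates are uniform because $\Gamma_j$ converges on the compact set $\mathcal V_1$. The limit is nonconstant, has bounded gradient, is $\Gamma_\infty$-harmonic, and takes values in every $\mathcal V_j$. □

## References

Agmon, S., Douglis, A., & Nirenberg, L. (1964). Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Communications on Pure and Applied Mathematics* 17:35–92.

Amari, S., & Nagaoka, H. (2000). *Methods of information geometry.* American Mathematical Society.

Bae, E., & Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

Benedek, G. M., & Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science* 86:377–389.

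Bickel, P. J., & Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series* 54:177–186.

Brody, R. (1978). Compact manifolds and hyperbolicity. *Transactions of the American Mathematical Society* 235:213–219.

Cheng, M.-Y., & Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation. *Journal of the American Statistical Association* 108:1421–1434.

Eguchi, S., Kim, T. Y., & Park, B. U. (2003). Local likelihood method: A bridge over parametric and nonparametric regression. *Journal of Nonparametric Statistics* 15:665–683.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *The Annals of Statistics* 21:196–216.

Gaussier, H., & Sukhov, A. (2024). Kobayashi hyperbolicity in Riemannian manifolds. arXiv:2407.15976.

Gilbarg, D., & Trudinger, N. S. (2001). *Elliptic partial differential equations of second order.* Springer.

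Hildebrandt, S., Jost, J., & Widman, K.-O. (1980). Harmonic mappings and minimal submanifolds. *Inventiones Mathematicae* 62:269–298.

Lin, F.-H. (1999). Gradient estimates and blow-up analysis for stationary harmonic maps. *Annals of Mathematics* 149:785–829.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* 14:577–591.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics* 63:20–63.

Schoen, R., & Uhlenbeck, K. (1984). Regularity of minimizing harmonic maps into the sphere. *Inventiones Mathematicae* 78:89–100.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* 8:1348–1360.

Suzuki, T. (2009). Geometric characterization of local estimator on manifold. Technical Report METR 2009–50, The University of Tokyo.

Tibshirani, R., & Hastie, T. (1987). Local likelihood estimation. *Journal of the American Statistical Association* 82:559–567.

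Zalcman, L. (1975). A heuristic principle in complex function theory. *The American Mathematical Monthly* 82:813–817.
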